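\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Estimation of density functionals\\ under an unknown dependency graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider identically distributed observations with an unknown dependency graph of maximal degree at most $\Delta$, for example an $m$-dependent sample whose order has been lost. For every continuous $f$ and every $\Delta\ge1$, we determine up to constant factors the minimax risk for $\int f(p(x))\,dx$ over a sufficiently large H\"older ball of densities with values in a fixed positive range. For smooth non-affine $f$, root-$n$ estimation in dimension $d$ requires smoothness $d/2$ instead of $d/4$, already when $\Delta=1$. For $\int p_1p_2$, we also find how many dependent pairs root-$n$ estimation can tolerate. Finally, we consider distributions on $k$ symbols whose nonzero probabilities lie in $[a/k,b/k]$, where $0<a<1<b$ and $b>5a$, and samples of size proportional to $k$. If $\Delta$ is $1$ or $2$, the continuous symmetric properties that can be estimated consistently are exactly the functions of the support size. If $\Delta\ge3$, only the constants remain.
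\end{abstract}

\section{Introduction}
Let $Z_1,\ldots,Z_n$ be identically distributed random variables. A graph on $\{1,\ldots,n\}$ is a \emph{dependency graph} for them if $\{Z_i\}_{i\in A}$ and $\{Z_i\}_{i\in B}$ are independent whenever $A$ and $B$ are disjoint and no edge joins them. We study estimation of nonlinear functionals of the common law when such a graph exists and has maximal degree at most $\Delta$, but is not known. This describes data with unrecognized near-duplicates or relatives. It also describes an $m$-dependent sample with its time labels removed, in which case $\Delta=2m$.

The problem is suggested by K\"allberg and Seleznjev (2013). They estimate $\int p^2$ from a stationary $m$-dependent sequence of $d$-vectors with density of smoothness $\alpha\le1$, assuming nothing else about the dependence. Their complete $U$-statistic has mean square error of order at most $n^{-4\alpha/(2\alpha+d)}$ for $\alpha\le d/2$. Their incomplete $U$-statistic omits the pairs that are close in time, and has the faster rate $n^{-8\alpha/(4\alpha+d)}$ for $\alpha\le d/4$. Only the second statistic uses the order of the sample. Is the slower rate a defect of the first statistic, or the price of not knowing which pairs are dependent?

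The same question applies to the main bias corrections of functional estimation, since they rely on products of independent observations. Examples are the higher-order estimators of Bickel and Ritov (1988), Birg\'e and Massart (1995) and Robins et al.\ (2008). So are the polynomial methods for nonsmooth functionals (Lepski et al., 1999, Han et al., 2020) and for large alphabets (Valiant and Valiant, 2011, Wu and Yang, 2019). The polynomial methods often gain only a logarithmic factor, so deciding whether their gains survive requires bounds that are sharp up to constants.

We give such bounds for all continuous integral functionals of H\"older densities with values in a fixed positive range. One unknown neighbor per observation is enough to make a first-order estimator optimal. Near zero the situation is different. For large alphabets with nonzero probabilities of comparable size, the support size, that is, the R\'enyi entropy of order zero, can still be estimated with two unknown neighbors, but not with three.

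The closest earlier result that we know of is Theorem 1.6 of Garg et al.\ (2023). They draw two observations from each of many distributions, and show that a uniformity test for the average distribution needs a linear sample size if it ignores the pairing. Balakrishnan et al.\ (2023) prove that first-order estimators are optimal for independent data when no smoothness is assumed. Here the smoothness is known, and the obstruction comes from the dependence. Aronow et al.\ (2016) construct confidence intervals for means under constraints on a dependency graph, and Balkus et al.\ (2026) study cross-fitting that ignores dependence. That correlation can be mistaken for roughness is familiar from regression (Hart, 1991). Our lower bounds develop the observation of Kemp and Kemp (1966) that a Poisson count of singles and pairs is formally a normal mixture of Poisson laws. We replace this by exact identities between compactly supported priors.

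We use the following notation. Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\rho$ for the $L_\rho$-norm of a random variable, and $\delta_t$ for the unit mass at $t$. The H\"older norm of order $\alpha>0$ on $[0,1]^d$ involves derivatives up to order $\lceil\alpha\rceil-1$. The symbols $c$, $C$, $\lesssim$ and $\asymp$ involve positive constants that depend only on the fixed parameters of the statement at hand. An estimator is \emph{symmetric} if it does not depend on the order of the observations.

Section 2 presents the results, and Section 3 lists some open problems. The proofs are in Section 4.

\section{Results}
\subsection{Integral functionals}
To cover functionals of several densities, let $Z_i=(X_i,J_i)$ take values in $[0,1]^d\times\{1,\ldots,r\}$, with density $p=(p_1,\ldots,p_r)$. The case of one density is $r=1$. Fix $0<a<1/r<b$ and put $Q=[a,b]^r$. Let $\mc P(\alpha,L)$ consist of the densities $p:[0,1]^d\to Q$ whose coordinates have H\"older norm of order $\alpha$ at most $L$. For a continuous function $f$ on $Q$, define
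\[
\Psi_f(p):=\int_{[0,1]^d}f(p(x))\,dx,\qquad
R_{n,\Delta}(f):=\inf_T\sup\|T-\Psi_f(p)\|_2 .
\]
The supremum is over all $p\in\mc P(\alpha,L)$ and all joint laws with marginal density $p$ and a dependency graph of maximal degree at most $\Delta$.

The risk is governed by two moduli, in which all arguments of $f$ are required to lie in $Q$:
\begin{align*}
\omega_1(f,h)&:=\sup\Big\{|f(t+v)-f(t)+f(t'+v')-f(t')|:\\
&\hspace{9em}|v|,|v'|\le h,\ \textstyle\sum_j(v_j+v_j')=0\Big\},\\
\omega_2(f,h)&:=\sup\{|f(t+v)+f(t-v)-2f(t)|:\ |v|\le h\}.
\end{align*}
The first measures the effect of moving mass from one place to another. The second is the usual modulus of smoothness. Subdividing the increments gives $\omega_i(f,jh)\le j^i\omega_i(f,h)$ for positive integers $j$.

\begin{theorem}\label{th1}
There is $L_0=L_0(\alpha,d,r,a,b)$ such that, for every $L\ge L_0$, the following statements hold with constants that do not depend on $f$, $n$ or $\Delta$.
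\begin{itemize}
\item[(i)] If $f$ is continuous on $Q$, $\Delta\ge1$, and $N:=n/(\Delta+1)\ge C$, then
\begin{equation}\label{rate}
R_{n,\Delta}(f)\asymp\omega_1\big(f,N^{-1/2}\big)+\omega_2\big(f,N^{-\alpha/(2\alpha+d)}\big).
\end{equation}
\item[(ii)] Fix $m\ge1$. The minimax risk of symmetric estimators over stationary $m$-dependent sequences with marginal density in $\mc P(\alpha,L)$ satisfies \eqref{rate} with $N=n\ge C$. Here the constants also depend on $m$.
\end{itemize}
\end{theorem}

The upper bound is attained by a one-step estimator without sample splitting, applied to a smoothed version of $f$. It uses $\alpha$ and $\Delta$.\medskip

\noindent\textbf{Example 1.} (i) If $f$ is twice continuously differentiable and not affine, the risk is of order $N^{-1/2}+N^{-2\alpha/(2\alpha+d)}$. This covers quadratic functionals, the Shannon entropy and the Kullback--Leibler divergence. The root-$N$ rate holds if and only if $\alpha\ge d/2$. Under independence, the threshold for smooth functionals of this kind is $d/4$ (Bickel and Ritov, 1988, Birg\'e and Massart, 1995).\smallskip

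\noindent(ii) Let $r=1$ and $f(t)=|t-t_0|^\kappa$, where $a<t_0<b$ and $0<\kappa\le2$. The risk is of order $N^{-1/2}+N^{-\kappa\alpha/(2\alpha+d)}$. For $\kappa=1$, this is the rate for estimating $p$ itself. The logarithmic gain known for the $L_1$-norm under independent Gaussian noise (Han et al., 2020) is absent.\medskip

\noindent\textbf{Remark 1.} The second term of \eqref{rate} is obtained by perturbing a density on a cube where it is constant. For $\alpha\le1$, the same construction works in the $L_2$-H\"older class on $\R^d$ used by K\"allberg and Seleznjev (2013): start from a smooth density that is constant on a cube and has a sufficiently small H\"older constant. Thus no symmetric estimator of $\int p^2$ has mean square error $o(n^{-4\alpha/(2\alpha+d)})$ uniformly over the stationary $1$-dependent sequences with marginal in that class. The exponent in their Theorem 2(ii) is therefore optimal among symmetric estimators.

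\subsection{Few dependent pairs}
Next we also restrict the number of edges. Let $r=2$, and let $p:[0,1]^d\to Q$ have coordinates with H\"older norms at most $L\ge1$, of orders $\alpha$ and $\beta$ respectively. Put $\sigma:=\alpha+\beta$. Let $R_n(M)$ be the minimax root mean square error for $\int p_1p_2$ when the dependency graph has maximal degree at most $\Delta$ and at most $M$ edges.

\begin{theorem}\label{th2}
Fix $\Delta\ge1$. For $n\ge C$ and $1\le M\le n$,
\[
n^{-1/2}+\Big(\frac M{n^2}\Big)^{\frac\sigma{\sigma+d}}\lesssim R_n(M)\lesssim
n^{-1/2}+\Big(\frac M{n^2}\Big)^{\frac\sigma{\sigma+d}}+n^{-\frac{2\sigma}{2\sigma+d}}.
\]
The bounds have the same order if $\sigma\ge d/2$ or $M\ge n^{2\sigma/(2\sigma+d)}$.
\end{theorem}

In particular, for $d/2\le\sigma\le d$, the root-$n$ rate is attainable if and only if $M=O(n^{3/2-d/(2\sigma)})$. At the classical threshold $\sigma=d/2$, it is lost as soon as $M/\sqrt n\to\infty$.

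\subsection{Large alphabets}
Now let the observations take values in $\{1,\ldots,k\}$. Fix $0<a<1<b$ with $b>5a$. Let $\mc P_k$ consist of the distributions $p$ with $kp_x\in\{0\}\cup[a,b]$ for all $x$. Up to relabeling, $p$ is described by its \emph{profile}
\[
\mu_p:=\frac1k\sum_{x=1}^k\delta_{kp_x}.
\]
The profile belongs to the set $\mc M$ of probability measures on $\{0\}\cup[a,b]$ with mean one. A \emph{symmetric property} is a weakly continuous function $\Phi:\mc M\to\R$.

Fix $\lambda>0$ and let $n=\lceil\lambda k\rceil$. We call $\Phi$ \emph{estimable} if there are estimators $T_k$ with $\sup\Ex|T_k-\Phi(\mu_p)|\to0$ as $k\to\infty$. The supremum is over $p\in\mc P_k$ and all joint laws with marginal $p$ and a dependency graph of maximal degree at most $\Delta$. Under independence every symmetric property is estimable (cf.\ Valiant and Valiant, 2011), since the factorial moments of the counts estimate the moments of $\mu_p$.

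\begin{theorem}\label{th3}
Let $\lambda>0$ and let $\Phi$ be a symmetric property.
\begin{itemize}
\item[(i)] If $\Delta\in\{1,2\}$, then $\Phi$ is estimable if and only if $\Phi(\mu)$ depends only on $\mu(\{0\})$.
\item[(ii)] If $\Delta\ge3$, then $\Phi$ is estimable if and only if it is constant.
\end{itemize}
\end{theorem}

The support size of $p$ is $k(1-\mu_p(\{0\}))$. Since $\lambda$ is arbitrary, for $\Delta\le2$ it can be estimated with error $o(k)$ from $o(k)$ observations, although almost all of the support is then unseen. For $\Delta\ge3$, no fixed multiple of $k$ observations gives this accuracy. The Shannon entropy cannot be estimated consistently from $O(k)$ observations for any $\Delta\ge1$.\medskip

\noindent\textbf{Remark 2.} The threshold has a geometric explanation. A rare symbol occurs in clusters of size at most $\Delta+1$, so the generating function of its count is close to $\exp\{\sum_{l\le\Delta+1}y_l(z^l-1)/l\}$ with $y_l\ge0$. On the imaginary axis, none of $z,z^2,z^3$ has positive real part, and averaging along this axis isolates the case $y=0$. In contrast, one of $z,z^2,z^3,z^4$ always has argument in $[-2\pi/5,2\pi/5]$. This leaves no direction along which to average.

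\section{Concluding remarks and further research}
In the H\"older model of Theorem \ref{th1}, the incomplete $U$-statistics of K\"allberg and Seleznjev (2013) owe their advantage to the time labels, and no symmetric estimator can replace them. Theorem \ref{th3} shows that some information beyond first order does survive unknown dependence, but only for degrees one and two.

Several questions remain. Theorem \ref{th1} excludes densities that approach zero, and Theorem \ref{th3} suggests that the answer for them depends on whether $\Delta\ge3$. The proof of Theorem \ref{th3}(i) does not identify the optimal sample size for the support. It would also be interesting to extend Theorem \ref{th2} to all continuous $f$, and to find the cost of not knowing $\Delta$.

\section{Proofs}
We use the Chen--Stein bounds in the following form (Arratia et al., 1989, Barbour et al., 1992). Let each indicator $I_u$ be independent of the family of indicators outside a neighborhood $B_u\ni u$, and put
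\[
\mathfrak b:=\sum_u\sum_{v\in B_u}\Ex I_u\Ex I_v+\sum_u\sum_{v\in B_u\setminus\{u\}}\Ex I_uI_v .
\]
In total variation, the family $(I_u)$ is within $4\mathfrak b$ of independent Poisson variables with the same means. Moreover, $\sum I_u$ is within $\mathfrak b/\sum\Ex I_u$ of the Poisson law with the same mean.

We also use the standard two-prior bound. Suppose that two mixtures of data laws are within $1/4$ in total variation. Suppose also that the prior means of a functional differ by $g$, and that its prior standard deviations are at most $g/16$. By Chebyshev's inequality, the minimax root mean square error is then at least $g/8$.

Let $U$ be the uniform law on $[0,1]$. Define two laws for $(\theta,\theta',s)\in[0,1]^3$ by
\begin{align*}
\pi_1&:=\tfrac13\big\{(\delta_{(1,1)}+\delta_{(0,0)})\otimes U+U\otimes U\otimes\delta_0\big\},\\
\pi_0&:=\tfrac13\big\{(\delta_{(1,0)}+\delta_{(0,1)})\otimes U+U\otimes U\otimes\delta_1\big\}.
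\end{align*}

\begin{lemma}\label{l1}
For all $u,u'\in\Cx$ and all bounded measurable $F$,
\begin{align}
\int e^{\theta u+\theta'u'+suu'}\,d(\pi_1-\pi_0)&=0,\label{id}\\
\int F(\theta,\theta')\,d(\pi_1-\pi_0)&=\tfrac13\{F(1,1)+F(0,0)-F(1,0)-F(0,1)\}.\label{mixed}
\end{align}
\end{lemma}
\noindent{\it Proof:} Three times the integral in \eqref{id} equals
\[
(e^u-1)(e^{u'}-1)\frac{e^{uu'}-1}{uu'}-\frac{e^u-1}{u}\,\frac{e^{u'}-1}{u'}\,(e^{uu'}-1)=0 .
\]
In \eqref{mixed}, the two terms containing $U\otimes U$ cancel.\qed\medskip

Fix a smooth function $\varphi$ supported inside $(0,1)^d$ and odd under $x_1\mapsto1-x_1$. Choose it so that $|\varphi|\le1$, with equality on a set of measure at least $3/4$. Split a cube $A\subset\R^d$ into $k$ congruent cubes $A_j$, and let $\varphi_j$ be the affine copy of $\varphi$ on $A_j$. Given a density $p^0$ on $\R^d\times\{1,\ldots,r\}$, vectors $v,v'\in\R^r$, and $\vartheta=(\theta_j,\theta_j',s_j)_{j\le k}\in[0,1]^{3k}$, put
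\[
p_\vartheta:=p^0+\sum_{j=1}^k(\theta_jv+\theta_j'v')\varphi_j .
\]

\begin{lemma}\label{l2}
Suppose that all coordinates of every $p_\vartheta$ are at least $a$ on $A$. Let $n\ge2$, $0<\tau\le1/100$, and
\begin{equation}\label{budget}
n|v||v'|\le a^2\tau k.
\end{equation}
\begin{itemize}
\item[(i)] There are densities $\gamma_\vartheta$ with both marginals $p_\vartheta$, and a random integer $K\in[0,n/2]$, independent of $\vartheta$, with $\Ex K\le\tau n$, that have the following property. The unordered sample formed by $K$ independent pairs from $\gamma_\vartheta$ and $n-2K$ further independent observations from $p_\vartheta$ has the same law under the priors $\pi_0^{\otimes k}$ and $\pi_1^{\otimes k}$.
\item[(ii)] There are stationary $1$-dependent sequences with marginal $p_\vartheta$ whose unordered samples of size $n$, under these two priors, are within $22\tau$ in total variation.
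\end{itemize}
\end{lemma}
\noindent{\it Proof:} (i) For $z=(x,i)$ and $z'=(x',i')$, define
\begin{align*}
g_0(z,z')&:=k\sum_j1_{A_j}(x)1_{A_j}(x')-1_A(x)1_A(x'),\\
g_\vartheta(z,z')&:=\frac n\tau\,\frac{v_iv'_{i'}+v_i'v_{i'}}2\sum_js_j\varphi_j(x)\varphi_j(x'),
\end{align*}
and let $\gamma_\vartheta:=p_\vartheta\otimes p_\vartheta+a^2g_0+g_\vartheta$. Both $g_0$ and $g_\vartheta$ have zero marginals. On $A\times A$ we have $p_\vartheta\otimes p_\vartheta\ge a^2$, and \eqref{budget} gives $|g_\vartheta|\le a^2k$. Since $g_\vartheta$ vanishes outside the sets $A_j\times A_j$, the function $\gamma_\vartheta$ is nonnegative.

Let $y_i$, $i\le\lfloor n/2\rfloor$, be the positive zeros of the Hermite polynomial
\[
\sum_j\frac{(-1)^jn!}{(n-2j)!\,j!\,2^j}\,y^{n-2j}.
\]
All its zeros are real and satisfy $y^2\le4n$. Let $K$ be a sum of independent Bernoulli variables with parameters $2\tau y_i^2/n\le8\tau$. Factorizing the polynomial gives
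\begin{equation}\label{herm}
\Ex(1+t)^K=\prod_i\Big(1+\frac{2\tau y_i^2}nt\Big)=\sum_j\frac{n!}{(n-2j)!\,j!}\Big(\frac{\tau t}n\Big)^j .
\end{equation}
In particular, $\Ex K=\tau(n-1)$.

For a bounded function $u$, put $H:=\int up_\vartheta$ and $G:=\int(u\otimes u)(a^2g_0+g_\vartheta)$, where the integrals include summation over the marks. By \eqref{herm}, for fixed $\vartheta$,
\[
\Ex\prod_{i=1}^nu(Z_i)=\Ex(H^2+G)^KH^{n-2K}=n!\,[t^n]\exp\Big(tH+t^2\frac\tau nG\Big),
\]
where $[t^n]$ denotes the coefficient of $t^n$. Let $u_j:=\sum_iv_i\int u(x,i)\varphi_j(x)\,dx$, and define $u_j'$ in the same way with $v'$. Apart from terms that do not involve $\vartheta$, the exponent is
\[
\sum_j\{\theta_j\,tu_j+\theta_j'\,tu_j'+s_j(tu_j)(tu_j')\}.
\]
By \eqref{id}, the two priors give the same value of $\Ex\prod u(Z_i)$. By polarization, these values determine the law of the unordered sample.

(ii) We adapt Example 2(iii) of K\"allberg and Seleznjev (2013). Let $(V_t,W_t)$ be independent pairs with density $\gamma_\vartheta$. Independently, let $\xi_t$ be independent Bernoulli variables with parameter $\tau'$, where $\tau'(1-\tau')=\tau$. Put $Z_t:=V_{t+1}$ if $\xi_t=1$, and $Z_t:=W_t$ otherwise. This sequence is stationary and $1$-dependent, with marginal $p_\vartheta$.

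Its unordered sample is as in (i), with $K$ replaced by $K':=\sum_{t<n}\xi_t(1-\xi_{t+1})$. Adjacent summands of $K'$ cannot both equal one. By the Chen--Stein bound, $K'$ and $K$ are within $3\tau$ and $8\tau$, respectively, of the Poisson law with mean $\tau(n-1)$. Thus each of the two mixtures changes by at most $11\tau$.\qed\medskip

After a uniformly random permutation, the sample in Lemma \ref{l2}(i) is a mixture of laws with marginal $p_\vartheta$ and a dependency graph of degree at most one. It therefore gives lower bounds for all estimators, symmetric or not.\medskip

\noindent{\it Proof of Theorem \ref{th1}.} Put $h:=N^{-1/2}$ and $\delta:=N^{-\alpha/(2\alpha+d)}$, so that $h\le\delta$.\smallskip

\noindent{\it Lower bound.} Take $\lfloor(\Delta+1)/2\rfloor$ copies of each member of a sample whose dependency graph is a matching. The result has maximal degree at most $\Delta$. Hence it suffices to treat $\Delta=1$ with $n\asymp N$.

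Let $t^*:=(1/r,\ldots,1/r)$. Choose disjoint congruent cubes $A,A'$ in $(0,1)^d$. Choose smooth $[0,1]$-valued functions $\chi,\chi',\chi''$ with disjoint supports, such that $\chi=1$ on $A$, $\chi'=1$ on $A'$, and $\int\chi''\ge1/2$. If $\int(\chi+\chi')$ is small enough, then for all $t,t'\in Q$ there is a scalar $\eta$ such that
\[
p_{t,t'}:=t^*+(t-t^*)\chi+(t'-t^*)\chi'-\eta t^*\chi''
\]
is a $Q$-valued density. Let $L_0/2$ bound the H\"older norms of all these densities.

Choose $t,t',v,v'$ attaining $\omega_1(f,h)$. Add to $p_{t,t'}$ a copy of $v\varphi^2$ on $A$ and a copy of $v'\varphi^2$ on $A'$. For large $N$, the result belongs to $\mc P(\alpha,L)$. The functional changes by
\[
\operatorname{vol}(A)\int\{f(t+\varphi^2v)-f(t)+f(t'+\varphi^2v')-f(t')\}\,dx .
\]
The integrand is bounded by $\omega_1(f,h)$ in absolute value, and it takes its extremal value where $\varphi^2=1$. So the change is at least $\operatorname{vol}(A)\omega_1(f,h)/2$ in absolute value. The Kullback--Leibler divergence between the two independent samples is $O(nh^2)=O(1)$. The two-point bound gives a risk of at least $c\,\omega_1(f,h)$.

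Next choose $t,v$ attaining $\omega:=\omega_2(f,c_1\delta)$, where $c_1$ is a small constant. Apply Lemma \ref{l2} with
\[
k\asymp N^{d/(2\alpha+d)},\qquad v'=v,\qquad\tau=1/100,\qquad p^0=p_{t,t}-v\sum_j\varphi_j .
\]
Since $\delta\asymp k^{-\alpha/d}$ and $n\delta^2\asymp k$, a small $c_1$ ensures both \eqref{budget} and $p_\vartheta\in\mc P(\alpha,L)$. Up to an additive constant, $\Psi_f(p_\vartheta)$ equals $\operatorname{vol}(A)k^{-1}\sum_jF(\theta_j,\theta_j')$, where
\[
F(\theta,\theta'):=\int\{f(t+(\theta+\theta'-1)v\varphi)-f(t)\}\,dx .
\]
Since $\varphi$ is odd, $|F|\le\omega/2$. Thus the prior standard deviations are $O(\omega/\sqrt k)$. By \eqref{mixed}, the prior means differ by
\[
\frac{\operatorname{vol}(A)}3\Big|\int\{f(t+v\varphi)+f(t-v\varphi)-2f(t)\}\,dx\Big|\ge\frac{\operatorname{vol}(A)}6\,\omega .
\]
The two-prior bound gives a risk of at least $c\,\omega\gtrsim\omega_2(f,\delta)$. Using Lemma \ref{l2}(ii) in place of (i) proves the lower bound in part (ii) of the theorem.\smallskip

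\noindent{\it Upper bound.} We use the equivalence of the $K$-functional and the modulus of smoothness on a box (Johnen and Scherer, 1977). It gives a function $g$ on $Q$ whose gradient has Lipschitz constant $B$, with
\begin{equation}\label{K}
\|f-g\|_\infty+B\delta^2\lesssim\omega_2(f,\delta).
\end{equation}
Let $t,t'\in Q$ and $i,i'\le r$. Move $t$ and $t'$ by at most $h$ so that a step $h$ in coordinate $i$ from the first point, and a step $-h$ in coordinate $i'$ from the second, stay in $Q$. Taylor's formula and \eqref{K} then give
\begin{equation}\label{grad}
h|\partial_ig(t)-\partial_{i'}g(t')|\le\omega_1(f,h)+4\|f-g\|_\infty+CBh^2\lesssim\omega_1(f,h)+\omega_2(f,\delta).
\end{equation}

For $w:[0,1]^d\to\R^r$, write $Pw:=\int w\cdot p$ and $P_nw:=n^{-1}\sum_iw_{J_i}(X_i)$. As in Janson (2004), color the dependency graph properly with $\Delta+1$ colors. Each color class is an independent sample. Bernstein's inequality in each class and Minkowski's inequality yield, for fixed $\rho\ge2$,
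\begin{equation}\label{mom}
\|(P_n-P)w\|_\rho\lesssim N^{-1/2}\Big(\int|w|^2\Big)^{1/2}+N^{-1}\|w\|_\infty .
\end{equation}

Split $[0,1]^d$ into $k\asymp N^{d/(2\alpha+d)}$ congruent cubes, with $k\le N$. If $w$ is supported on one cube, the bound \eqref{mom} is $O((kN)^{-1/2}\|w\|_\infty)$. Let $\Pi$ be the orthogonal projection onto piecewise polynomials of degree less than $\alpha$. Then $\|\Pi p-p\|_\infty\lesssim\delta$.

On a cube $I$, take a uniformly bounded basis $\psi_1,\ldots,\psi_{d_0}$ of the $\R^r$-valued polynomials of this degree, orthonormal for $k\,dx$ and zero outside $I$. The empirical projection $\tilde p:=\sum_lk(P_n\psi_l)\psi_l$ satisfies, on $I$,
\begin{equation}\label{coef}
\tilde p=\Pi p+\sum_l\hat u_{I,l}\psi_l,\qquad\big\||\hat u_I|\big\|_\rho\lesssim\sqrt{k/N}\asymp\delta .
\end{equation}
Let $[\cdot]$ denote the nearest point of $Q$, and put $\hat p:=[\tilde p]$ and $\bar p:=[\Pi p]$. Our estimator is
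\[
T:=\int g(\hat p)+P_n\nabla g(\hat p)-\int\nabla g(\hat p)\cdot\hat p .
\]
It is symmetric. By Taylor's formula,
\[
T-\Psi_g(p)=(P_n-P)\nabla g(\bar p)+(P_n-P)\{\nabla g(\hat p)-\nabla g(\bar p)\}+O\Big(B\int|\hat p-p|^2\Big).
\]
By \eqref{coef}, the last term has $L_2$-norm $O(B\delta^2)$. The first term is unchanged if the same constant is subtracted from all coordinates of $\nabla g$. By \eqref{grad} and \eqref{mom}, its $L_2$-norm is $O(\omega_1(f,h)+\omega_2(f,\delta))$.

The middle term equals $\sum_IW_I(\hat u_I)$, where
\[
W_I(u):=(P_n-P)\Big(1_I\Big\{\nabla g\Big(\Big[\Pi p+\sum_lu_l\psi_l\Big]\Big)-\nabla g(\bar p)\Big\}\Big),\qquad u\in\R^{d_0}.
\]
We have $W_I(0)=0$ and $\|W_I(u)-W_I(u')\|_\rho\lesssim B(kN)^{-1/2}|u-u'|$. Kolmogorov's chaining bound, with $\rho>\max(d_0,4)$, gives
\[
\Big\|\sup_{|u|\le R}|W_I(u)|\Big\|_4\lesssim BR(kN)^{-1/2},\qquad R>0 .
\]
By \eqref{coef} with $\rho=8$, we have $\Pr(|\hat u_I|>2^{j-1}\delta)\lesssim2^{-8j}$. Splitting according to the dyadic size of $|\hat u_I|/\delta$ and using H\"older's inequality,
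\[
\|W_I(\hat u_I)\|_2\lesssim B\delta(kN)^{-1/2}\sum_{j\ge0}2^j2^{-2j}.
\]
The sum over the $k$ cubes is $O(B\delta\sqrt{k/N})=O(B\delta^2)$. Together with \eqref{K}, this proves the upper bound in (i). Taking $\Delta=2m$ proves it in (ii).\qed\medskip

\noindent{\it Proof of Theorem \ref{th2}.} The constant densities $(t,1-t)$, with $t$ near a fixed value different from $1/2$, give the lower bound $cn^{-1/2}$. Next apply Lemma \ref{l2}(i) on $A=[0,1]^d$ with
\begin{gather*}
p^0=(\tfrac12,\tfrac12),\qquad\tau=\frac M{100n},\qquad k\asymp\Big(\frac{n^2}M\Big)^{d/(\sigma+d)},\\
v=(c_1k^{-\alpha/d},0),\qquad v'=(0,c_1k^{-\beta/d}).
\end{gather*}
For small $c_1$, these densities belong to the model and \eqref{budget} holds. Replacing $K$ by $\min(K,M)$ changes each mixture by at most $1/100$. The functional equals
\[
\frac14+c_1^2k^{-\sigma/d}\Big(\int\varphi^2\Big)\frac1k\sum_j\theta_j\theta_j' .
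\]
By \eqref{mixed} and the two-prior bound, the risk is at least $ck^{-\sigma/d}$.

For the upper bound, let $\Pi(x,x')$ be the kernel of the projection onto piecewise polynomials of degree less than $\max(\alpha,\beta)$ on $k$ congruent cubes. Average
\[
H_{ij}:=1\{J_i=1,J_j=2\}\,\Pi(X_i,X_j)
\]
over all $i\ne j$. The kernel is $O(k)$ and vanishes unless its arguments share a cube. Hence the edges of the dependency graph contribute $O(Mk/n^2)$. For a non-edge, orthogonality gives
\[
\Ex H_{ij}=\int p_1p_2-\int(p_1-\Pi p_1)(p_2-\Pi p_2)=\int p_1p_2+O(k^{-\sigma/d}).
\]

The covariances among non-edges are counted as in K\"allberg and Seleznjev (2013). Only $O(n^3)$ of them are nonzero. If one of the four indices is neither equal nor adjacent to any of the others, integrating it out shows that the covariance is $O(1)$. The remaining $O(n^2)$ covariances are $O(k)$, since $\Ex H_{ij}^2=O(k)$. The error is therefore
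\[
O\big(n^{-1/2}+\sqrt k/n+Mk/n^2+k^{-\sigma/d}\big).
\]
Take $k\asymp\min\{(n^2/M)^{d/(\sigma+d)},n^{2d/(2\sigma+d)}\}$.\qed\medskip

For Theorem \ref{th3}, put $w_l(z):=(z^l-1)/l$. For $y\in[0,\infty)^D$, let $N_y$ be a compound Poisson variable with
\[
\Ex z^{N_y}=e^{y\cdot w(z)},\qquad w(z):=(w_1(z),\ldots,w_D(z)).
\]
Its clusters have size at most $D$, and its mean is $\|y\|:=\sum_ly_l$. The next lemma is proved by the $\bar\partial$-method that underlies Ehrenpreis's fundamental principle.

\begin{lemma}\label{l3}
Let $D=4$ and $0<c_1<c_2$. There is a finite signed measure $\nu$ on $[0,\infty)^4$ with $\nu(\{0\})=1$, otherwise carried by $\{c_1\le\|y\|\le c_1+4c_2\}$, such that $\int e^{y\cdot w(z)}\,d\nu(y)=0$ for all $z\in\Cx$.
\end{lemma}
\noindent{\it Proof:} Let $\Sigma:=\{y\ge0:\|y\|=c_1\}$. For $w\in\Cx^4$, put
\[
H(w):=\max_{y\in\Sigma}\re(y\cdot w)=c_1\max_l\re w_l .
\]
Among any five points of a circle, two are within angle $2\pi/5$ of each other. Hence $\max_{l\le4}\cos(l\theta)\ge\cos(2\pi/5)>0$ for every $\theta$, and so
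\begin{equation}\label{grow}
H(w(z))\ge c|z|-C,\qquad z\in\Cx .
\end{equation}

The curve $V:=\{w(z):z\in\Cx\}$ is the zero set of the polynomial map
\[
\zeta(w):=\big(w_l-w_l(w_1+1)\big)_{l=2,3,4}\in\Cx^3 .
\]
The map $w\mapsto(w_1,\zeta(w))$ is a change of coordinates with Jacobian one. Let $\chi$ be smooth, supported in the unit ball of $\Cx^3$, and equal to one near zero. Put
\[
F_0(w):=\chi(\zeta(w))\prod_{l=1}^4\big(w_l(w_1+1)\big)^{16}.
\]
On the support of $F_0$, the point $w$ is within distance one of $w(w_1+1)$. There $H(w)\ge c|w_1|-C$ by \eqref{grow}, while $F_0$ and $\bar\partial F_0$ grow polynomially in $w_1$. Also, $\bar\partial F_0$ vanishes when $|\zeta|$ is small. Therefore
\[
\int\big(|F_0|^2+|\bar\partial F_0|^2|\zeta|^{-6}\big)e^{-2H}<\infty .
\]

We now use Theorem 4.4.2 of H\"ormander (1990a). It states that if $\phi$ is plurisubharmonic and $g$ is a $\bar\partial$-closed $(0,1)$-form with $\int|g|^2e^{-\phi}<\infty$, then $\bar\partial u=g$ has a solution with $\int|u|^2e^{-\phi}(1+|w|^2)^{-2}<\infty$. Take $g=\bar\partial F_0$ and $\phi=2H+6\log|\zeta|$.

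The solution $u$ is holomorphic near $V$. It vanishes on $V$, because $|\zeta|^{-6}$ is not locally integrable there. Thus $F:=F_0-u$ is entire and equals $\prod_lw_l^{16}$ on $V$. Since $|\zeta(w)|\lesssim(1+|w|)^4$, we have $\int|F|^2e^{-2H}(1+|w|)^{-28}<\infty$. As $H$ is Lipschitz, the mean value inequality on unit balls gives
\[
|F(w)|\lesssim(1+|w|)^{14}e^{H(w)} .
\]

By solving a Vandermonde system, choose a finitely supported signed measure $\varrho$ on $\{0\}\cup[c_1,c_2]$ with $\varrho(\{0\})=1$ and vanishing moments of orders $0,\ldots,15$. Let $\hat\varrho(t):=\int e^{ty}\,d\varrho(y)$. Then
\[
G(w):=F(w)\prod_{l=1}^4\frac{\hat\varrho(w_l)}{w_l^{16}}
\]
is entire, and
\[
|G(w)|\lesssim\prod_l(1+|w_l|)^{-2}\exp\Big\{H(w)+c_2\sum_l(\re w_l)_+\Big\}.
\]
By the Paley--Wiener--Schwartz theorem (H\"ormander, 1990b, Theorem 7.3.1), $G$ is the Laplace transform of a distribution supported in $\Sigma+[0,c_2]^4$. Since $G$ is integrable on $i\R^4$, this distribution is a continuous function $\psi$. On $V$ we have $G=\prod_l\hat\varrho(w_l)$. So the real part of $\varrho^{\otimes4}-\psi(y)\,dy$ has the required transform for real $z$, and hence for all $z$. It also has the required atom and support.\qed\medskip

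Let $\mc M^\circ$ consist of the measures in $\mc M$ whose support is contained in $\{0\}\cup(a,b)$. A \emph{move of order $D$} is a pair of compactly supported probability measures $\nu^+,\nu^-$ on $[0,\infty)^D$ with two properties:
\begin{itemize}
\item the mixtures of $N_y$ under $\nu^+$ and $\nu^-$ have the same law;
\item the images $\mu^+,\mu^-$ of $\nu^+,\nu^-$ under $y\mapsto\|y\|/\lambda$ have support in $\{0\}\cup(a,b)$.
\end{itemize}
In particular, $\mu^+$ and $\mu^-$ have the same mean. The definition is symmetric in the two signs.

\begin{lemma}\label{l4}
For each move of order $D$ with $2\le D\le\Delta+1$, there is $\epsilon_0>0$ with the following property. If $\Phi$ is estimable, $0<\epsilon\le\epsilon_0$, $\mu\in\mc M^\circ$ and $\mu\ge\epsilon\mu^+$, then $\Phi(\mu)=\Phi(\mu+\epsilon(\mu^--\mu^+))$.
\end{lemma}
\noindent{\it Proof:} Put $m^+:=\mu$ and $m^-:=\mu+\epsilon(\mu^--\mu^+)$, and suppose that $g:=|\Phi(m^+)-\Phi(m^-)|>0$. The constants below do not depend on $\epsilon$ or $\mu$. By discarding observations and permuting at random, we may assume that $n$ is a multiple of $D$ with $|n-\lambda k|\le D$, and that $T_k$ is a randomized function of the symbol counts.

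Under the prior with sign $\pm$, draw $y_1,\ldots,y_k$ independently. Their common law is $\epsilon\nu^\pm$ plus the image of $\mu-\epsilon\mu^+$ under $t\mapsto(\lambda t,0,\ldots,0)$. Put
\[
n':=\sum_x\|y_x\|,\qquad p_x:=\|y_x\|/n',\qquad B_l:=\sum_xy_{x,l}/l .
\]
Let $Q_l$ be the law on symbols proportional to $(y_{x,l})_x$. We have $\Ex(n-n')^2\le Ck$. By Hoeffding's inequality, outside an event of probability $o(k^{-1/2})$,
\begin{equation}\label{good}
p\in\mc P_k,\quad|\Phi(\mu_p)-\Phi(m^\pm)|\le g/4,\quad\sum_{l\ge2}B_l\le C\epsilon k,\quad B_1\ge\lambda k/2,
\end{equation}
provided that $\epsilon_0$ is small.

Consider first a Poisson experiment. Draw independent Poisson numbers $K_l$ with means $B_l$. For each $l$, draw $K_l$ symbols from $Q_l$ and repeat each of them $l$ times. Given $y$, the symbol counts are independent with the laws of $N_{y_x}$. Their joint law is therefore the same under the two priors.

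Let $S:=\sum_llK_l$. The event $S=n$ requires $K_1=B_1+W$, where
\[
W:=n-n'-\sum_{l\ge2}l(K_l-B_l),\qquad\Ex W^2\le Ck .
\]
By \eqref{good}, Chebyshev's inequality and Stirling's formula, $\Pr(S=n)\ge c/\sqrt k$. Also, given any $y$ satisfying \eqref{good}, every value of $K_1$ has probability at most $C/\sqrt k$.

For such $y$, consider next a sample of $n/D$ independent blocks of size $D$. For $l\ge2$, a block contains one $l$-fold repetition of a draw from $Q_l$ with probability $DB_l/n'$. These cases are exclusive, and with the remaining probability the block contains no such repetition. Fill the other places with independent draws from $Q_1$, and permute the block at random. Each observation has law $\sum_l(lB_l/n')Q_l=p$. Hence this sample belongs to the model.

Given $(K_2,\ldots,K_D)$, its counts have the same law as in the Poisson experiment conditioned on these numbers and on $S=n$. In the block sample, $(K_2,\ldots,K_D)$ is multinomial with means $(n/n')B_l$. We compare it first with independent Poisson variables having these means. We then change the means to $B_l$, using the Hellinger distance. The total variation error is at most
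\[
\sum_{l\ge2}\frac{DB_l}{n'}+C\Big|\frac n{n'}-1\Big|\Big(\sum_{l\ge2}B_l\Big)^{1/2}.
\]
Its prior expectation on the event \eqref{good} is at most $C\sqrt\epsilon$.

Let $E^\pm:=\{|T_k-\Phi(m^\pm)|\ge g/2\}$. In the block sample, $E^\pm$ has probability $o(1)$ under the prior with sign $\pm$, by estimability and \eqref{good}. In the Poisson experiment with the same prior, it follows that
\[
\Pr(E^\pm,\ S=n)\le Ck^{-1/2}(\sqrt\epsilon+o(1)).
\]
One of $E^+$ and $E^-$ always occurs, and the two Poisson experiments have the same law. Hence $c\le C\sqrt\epsilon+o(1)$, which is false if $\epsilon_0$ is small.\qed\medskip

\noindent{\it Proof of Theorem \ref{th3}.} {\it Necessity in (i).} Let $\Delta\ge1$ and let $\Phi$ be estimable. Suppose that $[t-h,t+h]\subset(a,b)$ and $2\lambda h^2\le a$. Define $y\in[0,\infty)^2$ by
\[
\|y\|=\lambda\{t+(\theta+\theta'-1)h\},\qquad y_2=2\lambda^2h^2s .
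\]
We have $y\cdot w(z)=\|y\|(z-1)+y_2(z-1)^2/2$. By Lemma \ref{l1} with $u=u'=\lambda h(z-1)$, the images of $\pi_1$ and $\pi_0$ form a move of order two, with
\begin{equation}\label{second}
\mu^+-\mu^-=\tfrac13(\delta_{t+h}+\delta_{t-h}-2\delta_t).
\end{equation}

Let $\mu_0,\mu_1\in\mc M$ have the same mass $\xi$ at zero. Necessarily $\xi\le1-1/b$, and equality forces $\mu_0=\mu_1$. Otherwise, contract their nonzero parts slightly toward their common mean $1/(1-\xi)\in(a,b)$. Then split the mass linearly between neighboring points of a fine equally spaced grid in $(a,b)$. These operations preserve the mean and the mass at zero. By continuity of $\Phi$, it suffices to treat measures of this form.

Now $\mu_1-\mu_0$ lives on the grid and has zero mass and zero mean. It is therefore a finite linear combination $\sum_ic_i(\mu_i^+-\mu_i^-)$ of differences \eqref{second}. Choose $\mu^*\in\mc M^\circ$ dominating a positive multiple of $\sum_i(\mu_i^++\mu_i^-)$. For $0<\eta<1$, consider the segment
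\[
m_u:=(1-\eta)\{\mu_0+u(\mu_1-\mu_0)\}+\eta\mu^*,\qquad0\le u\le1 .
\]
Every point of the segment dominates a fixed positive multiple of each $\mu_i^\pm$. So, for large $J$, one passes from $m_{j/J}$ to $m_{(j+1)/J}$ by successive applications of Lemma \ref{l4} with $\epsilon=(1-\eta)|c_i|/J$. Thus $\Phi(m_0)=\Phi(m_1)$. Letting $\eta\to0$ gives $\Phi(\mu_0)=\Phi(\mu_1)$.

Consequently $\Phi(\mu)=\phi(\mu(\{0\}))$, where $\phi(\xi):=\Phi(\xi\delta_0+(1-\xi)\delta_{1/(1-\xi)})$ is continuous on $[0,1-1/b]$.\smallskip

\noindent{\it Part (ii).} Let $\Delta\ge3$ and let $\Phi$ be estimable. Since $b>5a$, we can choose $\lambda a<c_1<c_2$ with $c_1+4c_2<\lambda b$. The measure $\nu$ of Lemma \ref{l3} has total mass zero, as is seen by taking $z=1$. Its normalized positive and negative parts form a move of order four, with $\mu^+(\{0\})>0=\mu^-(\{0\})$.

For each $\xi\in(0,1-1/b)$, some $\mu\in\mc M^\circ$ has mass $\xi$ at zero and dominates a positive multiple of $\mu^++\mu^-$. Lemma \ref{l4}, applied in both directions with all small $\epsilon$, shows that $\phi$ is constant near $\xi$. Hence $\phi$ is constant. The converse is trivial.\smallskip

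\noindent{\it Sufficiency in (i).} Let $\Delta\le2$. It suffices to estimate $\mu_p(\{0\})$ consistently. Take $D=3$, $R>1$, and
\[
G_R(j):=\frac1{2R}\int_{-R}^R(it)^j\,dt,\qquad j=0,1,\ldots .
\]
Then $G_R$ is real, $G_R(0)=1$, and
\[
|\Ex G_R(N_y)|\le\frac1{2R}\Big|\int_{-R}^Re^{-y_2t^2/2}\,e^{i(y_1t-y_3t^3/3)}\,dt\Big| .
\]
Suppose that $\lambda a/2\le\|y\|\le2\lambda b$ and that $R$ is large. If $y_2\ge\lambda a/6$, the integral is $O(1)$. In the other cases we use van der Corput's lemma (Stein, 1993, Chapter VIII), noting that the amplitude $e^{-y_2t^2/2}$ is at most one and has variation at most two.
\begin{itemize}
\item If $y_3\ge R^{-5/2}$, the third-derivative bound gives $O(y_3^{-1/3})=O(R^{5/6})$.
\item Otherwise $y_1\ge\lambda a/4$. The derivative $y_1-y_3t^2$ of the phase is then at least $\lambda a/8$ and is monotone on each half of the interval. The first-derivative bound gives $O(1)$.
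\end{itemize}
Thus $\Ex G_R(N_y)=O(R^{-1/6})$ uniformly in these $y$. For fixed $R$, the moments $\Ex R^{2N_y}$ are uniformly bounded, so we may truncate $G_R$. For every $\eta>0$, this gives a bounded function $G$ with $G(0)=1$ and $|\Ex G(N_y)|\le\eta$ throughout this range of $y$.

Let $N_x$ be the number of occurrences of the symbol $x$, and suppose that $p_x>0$. For each clique $A$ of the dependency graph, let $I_A$ indicate that $A$ is a connected component of $\{i:Z_i=x\}$. Cliques have at most three vertices. A vertex in a component that is not a clique lies within distance two of two nonadjacent occurrences of $x$. So the expected number of such vertices is $O(np_x^2)=O(1/k)$.

The indicator $I_A$ is independent of the family of indicators of cliques at distance at least four from $A$. Moreover, $\Ex I_A\le p_x$. For $A\ne A'$ we have $\Ex I_AI_{A'}\le p_x^2$, since distinct components contain nonadjacent vertices. By the Chen--Stein bound, $N_x$ is within $O(1/k)$ in total variation of $N_y$, where
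\[
y_l=l\sum_{|A|=l}\Ex I_A,\qquad\|y\|=np_x+O(1/k).
\]
Hence $F:=\sum_xG(N_x)$ satisfies $|\Ex F/k-\mu_p(\{0\})|\le\eta+o(1)$, uniformly over the model.

It remains to bound the variance (cf.\ Zhang et al., 2019). The graph is a disjoint union of paths and cycles, so its vertices can be ordered with neighbors at most two places apart. Let $F_i$ be $F$ computed without $Z_i,Z_{i+1},Z_{i+2}$. Then $|F-F_i|\le6\|G\|_\infty$. Since $(Z_j)_{j\ge i+3}$ is independent of $(Z_j)_{j\le i}$,
\[
\Ex(F_i\mid Z_1,\ldots,Z_i)=\Ex(F_i\mid Z_1,\ldots,Z_{i-1}).
\]
The increments of the Doob martingale of $F$ are therefore at most $12\|G\|_\infty$. So $F/k$ has variance $O(\|G\|_\infty^2/k)$. Letting $\eta$ tend to zero slowly with $k$ gives a uniformly consistent estimator of $\mu_p(\{0\})$. Restricting it to $[0,1-1/b]$ and applying $\phi$ completes the proof.\qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
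Aronow, P.M., Crawford, F.W., Zubizarreta, J.R.\ (2016). Confidence intervals for means under constrained dependence. arXiv:1602.00359.

Arratia, R., Goldstein, L., Gordon, L.\ (1989). Two moments suffice for Poisson approximations: the Chen--Stein method. Ann.\ Probab.\ 17, 9--25.

Balakrishnan, S., Kennedy, E.H., Wasserman, L.\ (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Balkus, S.V., Laith, H., Hejazi, N.S.\ (2026). On the use of cross-fitting in causal machine learning with correlated units. arXiv:2601.10899.

Barbour, A.D., Holst, L., Janson, S.\ (1992). Poisson Approximation. Oxford University Press.

Bickel, P.J., Ritov, Y.\ (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. Sankhy\=a A 50, 381--393.

Birg\'e, L., Massart, P.\ (1995). Estimation of integral functionals of a density. Ann.\ Statist.\ 23, 11--29.

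Garg, S., Pabbaraju, C., Shiragur, K., Valiant, G.\ (2023). Testing with non-identically distributed samples. arXiv:2311.11194.

Han, Y., Jiao, J., Mukherjee, R.\ (2020). On estimation of $L_r$-norms in Gaussian white noise models. Probab.\ Theory Related Fields 177, 1243--1294.

Hart, J.D.\ (1991). Kernel regression estimation with time series errors. J.\ R.\ Stat.\ Soc.\ B 53, 173--187.

H\"ormander, L.\ (1990a). An Introduction to Complex Analysis in Several Variables, 3rd ed. North-Holland.

H\"ormander, L.\ (1990b). The Analysis of Linear Partial Differential Operators I, 2nd ed. Springer.

Janson, S.\ (2004). Large deviations for sums of partly dependent random variables. Random Structures Algorithms 24, 234--248.

Johnen, H., Scherer, K.\ (1977). On the equivalence of the $K$-functional and moduli of continuity and some applications. Lecture Notes in Math.\ 571, 119--140.

K\"allberg, D., Seleznjev, O.\ (2013). Estimation of quadratic density functionals under $m$-dependence. arXiv:1309.5003.

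Kemp, A.W., Kemp, C.D.\ (1966). An alternative derivation of the Hermite distribution. Biometrika 53, 627--628.

Lepski, O., Nemirovski, A., Spokoiny, V.\ (1999). On estimation of the $L_r$ norm of a regression function. Probab.\ Theory Related Fields 113, 221--253.

Robins, J., Li, L., Tchetgen, E., van der Vaart, A.\ (2008). Higher order influence functions and minimax estimation of nonlinear functionals. IMS Collections 2, 335--421.

Stein, E.M.\ (1993). Harmonic Analysis. Princeton University Press.

Valiant, G., Valiant, P.\ (2011). Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. Proc.\ 43rd STOC, 685--694.

Wu, Y., Yang, P.\ (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Ann.\ Statist.\ 47, 857--883.

Zhang, R., Liu, X., Wang, Y., Wang, L.\ (2019). McDiarmid-type inequalities for graph-dependent variables and stability bounds. Adv.\ Neural Inf.\ Process.\ Syst.\ 32.
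\par}
\end{document}
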